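\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand\bs{{\bf s}}
\newcommand\Sh{\mathit{Shift}_{N,\ell,m}}
\newcommand\rk{\mathrm{rk}}

\begin{document}

\title{Random resolution with an exponentially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kraj\'{\i}\v cek (LMCS, 2017) extended feasible interpolation, and with it the
resolution lower bound for the clique-coloring formulas, to random resolution with a
small error. We determine how much of a resolution lower bound survives a small error
in general. A random refutation in $n$ variables with $k$ clauses and error $2^{-t}$
can be turned, by known error reduction, into a resolution refutation with $k^{1+n/t}$
clauses. We show that the exponent is optimal up to a constant factor. For
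$\log n \le t \le n/144$ we give explicit formulas of width $O(\log n)$ that have
polynomial size random refutations with error $2^{-t}$ and need $n^{\Omega(n/t)}$
clauses in resolution. Hence resolution polynomially simulates random resolution with
error $2^{-t(n)}$ if and only if $t(n)=\Omega(n)$. For tree-like random refutations of
polynomial size the exponential advantage ends already at error $n^{-\Theta(\log n)}$.
\end{abstract}

\section{Introduction}

Let $\Psi$ be an unsatisfiable set of clauses in $n$ variables and let $\delta<1$.
Following Buss, Ko\l odziejczyk and Thapen \cite{BKT}, who credit the notion to
Dantchev, a {\em $\delta$-random refutation} of $\Psi$ is a probability distribution
on pairs $(\pi_\bs,\Delta_\bs)$. Here $\Delta_\bs$ is a set of {\em auxiliary} clauses
in the same variables, $\pi_\bs$ is a resolution refutation of $\Psi\cup\Delta_\bs$, and
\begin{itemize}
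\item every truth assignment falsifies some clause of $\Delta_\bs$ with probability
at most $\delta$.
\end{itemize}
The {\em size} of the random refutation is the largest number of clauses in a $\pi_\bs$.
We write $R_\delta(\Psi)$ for the least such size and $R(\Psi)$ for the least size of a
resolution refutation. Logarithms are binary.

Kraj\'{\i}\v cek \cite{Kra} showed that monotone feasible interpolation applies to
random refutations with at most $d$ auxiliary clauses, if one gives up a
$d\delta^{1/2}$ fraction of each of the two sets being separated. For the
clique-coloring formulas he deduced a bound of the form
$$
R_\delta(\Psi)\ \geq\ \min\bigl(1/(2\delta^{1/2}),\,B\bigr),
$$
where $B$ is essentially the bound that interpolation gives for resolution. A recent
summary of what is known about interpolation for this system is in \cite[Sec.2]{Pap}.

The shape of this bound suggests a general principle. Is random resolution with a
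small error just resolution, so that
$R_\delta(\Psi)\geq\min(1/\delta,R(\Psi))^{\Omega(1)}$ for every $\Psi$? If not, how
small must the error be before resolution lower bounds carry over?

Pudl\'ak and Thapen \cite{PT} separated random resolution from resolution using random
3CNFs and the retraction weak pigeonhole principle. Their refutations test randomly
chosen constraints, and lowering the error to $2^{-n^\epsilon}$ by repetition makes them
exponentially large. In the other direction, their error reduction (recalled in
Section \ref{red}) gives for all $\Psi$ and all $t,u>0$
\begin{equation}\label{gen}
R_{2^{-u}}(\Psi)\ \le\ R_{2^{-t}}(\Psi)^{\lceil u/t\rceil}
\qquad\mbox{and}\qquad
R(\Psi)\ \le\ R_{2^{-t}}(\Psi)^{1+n/t}\ .
\end{equation}
The second inequality is useless for carrying over a lower bound $2^{n^{1/2}}$ to
error $2^{-n^{1/2}}$. We show that, nevertheless, neither inequality can be improved
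by more than a constant factor in the exponent.

\begin{thm}\label{main}
Let $n,\ell,t$ be positive integers with $\log n\le\ell\le t\le n/144$. There is an
unsatisfiable set $\Psi$ of clauses of width $O(\ell)$ in $n$ variables, constructible
in time $2^{O(\ell)}$, such that:
\begin{enumerate}
\item $R_{2^{-t}}(\Psi)\le 2^{O(\ell)}$.

\item $R_{2^{-u}}(\Psi)=2^{\Theta(\ell u/t)}$ whenever $t\le u\le n$, and
$R(\Psi)=2^{\Theta(\ell n/t)}$.

\item Over any field, every refutation of $\Psi$ in polynomial calculus with resolution
(PCR) has $2^{\Omega(n/t)}$ monomials.
\end{enumerate}
All implicit constants are absolute.
\end{thm}

The condition $\ell\le t$ is the natural one: for sizes above $2^t$ the second bound
in (\ref{gen}) exceeds $2^n$.

Take, for example, $\ell=\lceil\log n\rceil$ and $t=\lceil n^{1-\epsilon}\rceil$ with
$0<\epsilon<1$. The random refutation has polynomial size and $d\delta^{1/2}$ is
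exponentially small, while resolution needs $n^{\Omega(n^\epsilon)}$ clauses. So the
general principle is false, and the interpolation theorem of \cite{Kra} applies to a
system exponentially stronger than resolution. We know of no earlier separation at an
exponentially small error. The theorem also says exactly when a change of the error
matters.

\begin{cor}\label{hier}
Let $t(n)$ and $u(n)$ be integers with $\log n\le t(n)\le u(n)\le n$. Random resolution
with error $2^{-t}$ is polynomially simulated by random resolution with error $2^{-u}$
if and only if $u=O(t)$, and by resolution if and only if $t=\Omega(n)$.
\end{cor}

Simulation refers here to sizes only. For tree-like refutations, which are the subject
of a remark in \cite{Kra}, the threshold is very different.

\begin{thm}\label{tree}
\mbox{}
\begin{enumerate}
\item If a set of clauses in $n$ variables has a tree-like $\delta$-random refutation
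of size $k$ with $\delta<(2n)^{-\log k}$, then it has a tree-like resolution refutation
of size at most $2(n+1)^{\log k}$.

\item For infinitely many $n$ there is a 4CNF $\Psi$ in $n$ variables that has a
tree-like random refutation of size $n^{O(1)}$ and error $n^{-\Omega(\log n)}$, while
$R(\Psi)\geq 2^{\Omega(n^{1/2})}$.
\end{enumerate}
\end{thm}

The formulas in Theorem \ref{main} say that a short list of words is closed under
deleting the first bit of a word and appending a new last bit. The random refutation
assumes only that one random word is missing from the list. To get the exact exponent
we let each word be stored in many ways, so that a clause has to mention many places
before it pins a word down.

Several ingredients are old. Iterating a map to widen the gap in a pigeonhole principle
goes back to Paris, Wilkie and Woods \cite{PWW}. Our restriction is a relative of the
relativization of Dantchev and Riis \cite{DR}, and the adversary that points to unused
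rows resembles the one of Atserias and M\"uller \cite{AM}. The encoding by a linear
code is the resilient function of Chor et al.\ \cite{CGH}.

The formulas and their random refutations are described in Section \ref{form}. Theorem
\ref{main} and Corollary \ref{hier} are proved at the end of Section \ref{low}, and
Theorem \ref{tree} in Section \ref{tl}.

\section{Error reduction via products}\label{red}

We build weakening into resolution. An initial line may be any superset of an available
clause, and $C$ may be inferred from $C'$ and $C''$ if $C'\subseteq C\cup\{x\}$ and
$C''\subseteq C\cup\{\neg x\}$ for a variable $x$. It is well known that weakenings
and tautological initial lines can be removed without increasing the size, and that a
tree-like refutation stays tree-like.

The first lemma is the error reduction of \cite{PT}. We include the proof because we
need a count for trees as well.

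\begin{lem}[\cite{PT}]\label{prod}
If $\Psi$ has a $\delta$-random refutation of size $k$, then for every integer
$r\geq 1$ it has a $\delta^r$-random refutation of size at most $k^r$. If every
$\pi_\bs$ is a tree with at most $h$ auxiliary leaves, then the new refutation is
tree-like and has size at most $k(1+h+\dots+h^{r-1})$.
\end{lem}

\begin{proof}
Take independent samples $\bs_1,\dots,\bs_r$ and use the auxiliary clauses
$D_1\cup\dots\cup D_r$ with $D_j\in\Delta_{\bs_j}$. An assignment falsifies one of them
only if it falsifies a clause in every $\Delta_{\bs_j}$, so the error is at most
$\delta^r$.

Given the refutation for the first $r-1$ samples, replace each auxiliary initial line
$C$ by the derivation obtained from $\pi_{\bs_r}$ by adding $C$ to all lines. One line
is replaced by at most $k$ lines, and in the tree-like case at most $h$ of them are
auxiliary leaves. Both bounds follow by induction.
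\end{proof}

\begin{lem}\label{wide}
Every $2^{-u}$-random refutation has a sample $\bs$ such that each non-tautological
clause in $\Delta_\bs$ contains at least $u$ variables.
\end{lem}

\begin{proof}
By averaging, some $\Delta_\bs$ is falsified by at most a $2^{-u}$ fraction of all
assignments. A non-tautological clause with $j$ variables is falsified by a $2^{-j}$
fraction.
\end{proof}

The first inequality in (\ref{gen}) is immediate from Lemma \ref{prod}. For the second
take $r=\lfloor n/t\rfloor+1$. Then $rt>n$, so by Lemma \ref{wide} some sample of the
product has only tautological auxiliary clauses.

\section{The shift formulas}\label{form}

Fix positive integers $\ell$, $m$ and $N\le 2^\ell$, and put $L:=\ell m$. A {\em word}
is an element of $\{0,1\}^L$. For a word $v$ and a bit $b$ put $v^b:=v_2\dots v_L b$.
We assume $N<2^L$.

The variables are divided into $N$ {\em rows}, and each row into $18\ell$ {\em cells}:
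\begin{itemize}
\item $3\ell$ {\em data cells} with $m$ variables each,
\item $15\ell$ {\em control cells} with one variable each.
\end{itemize}
The control cells of a row encode a triple $(J,p_0,p_1)$, where $J$ is a set of $\ell$
data cells of that row and $p_0,p_1\in[N]$. The {\em word of the row} is the
concatenation of the contents of the cells in $J$, in their natural order. The rows
$p_0$ and $p_1$ are its {\em successors}.

To define the encoding, take a binary linear code of length $15\ell$, dimension $5\ell$
and minimum distance greater than $2\ell$. The greedy algorithm finds one in time
$2^{O(\ell)}$, since a Hamming ball of radius $2\ell$ has at most
$(15e/2)^{2\ell}<2^{9\ell}$ points and $2^{5\ell}2^{9\ell}<2^{15\ell}$. Its generator
matrix keeps rank $5\ell$ when any $2\ell$ columns are deleted. Hence it defines a map
$\{0,1\}^{15\ell}\to\{0,1\}^{5\ell}$ that stays surjective when any $2\ell$ inputs are
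fixed. There are at most $2^{3\ell}N^2\le 2^{5\ell}$ triples, and we compose the map
with any fixed surjection from $\{0,1\}^{5\ell}$ onto them.

\begin{lem}\label{rewrite}
Let the contents of at most $2\ell$ cells of a row be fixed. The other cells can be
filled so that the row has any prescribed word and any prescribed successors.
\end{lem}

\begin{proof}
Choose a set $J$ of $\ell$ data cells that are not fixed and write the word there. Then
fill the free control cells so that the encoded triple is $(J,p_0,p_1)$.
\end{proof}

Call a row with word $v$ {\em correct} under an assignment if, for $b=0,1$, its
successor $p_b$ has the word $v^b$. The set $\Sh$ says that all rows are correct. It
contains the following {\em clauses of row $i$}, for each $i\in[N]$. Let $b$ be a bit,
let $i'\in[N]$ (possibly $i'=i$), and let $\gamma$ be an assignment to all control
variables of rows $i$ and $i'$ that makes $i'$ the successor $p_b$ of $i$. Then $\gamma$
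determines the variables $x_1,\dots,x_L$ and $x'_1,\dots,x'_L$ that carry the words of
$i$ and $i'$. Reading $\gamma$ as a conjunction of literals, we include:
\begin{enumerate}
\item the two clauses expressing $\gamma\rightarrow x'_j=x_{j+1}$, for each $j<L$,
\item the clause expressing $\gamma\rightarrow x'_L=b$.
\end{enumerate}
There are at most $4LN^2 2^{30\ell}$ clauses, of width at most $30\ell+2$. A correct
row satisfies all its clauses, and every clause of row $i$ contains all $15\ell$
control variables of row $i$.

\begin{lem}\label{upper}
$\Sh$ has an $N2^{-L}$-random refutation of size $O(L^2 2^{31\ell})$.
\end{lem}

\begin{proof}
The sample is a uniformly random word $\bs=s_1\dots s_L$. Let $i$ be a row, $\gamma$ an
assignment to its control variables, and $x_1,\dots,x_L$ the variables that carry its
word under $\gamma$. For $0\le j\le L$ put
$$
D_{j,i,\gamma}\ :=\ \neg\gamma\ \vee\ \bigvee_{h=1}^{j}\,(x_{L-j+h}\neq s_h)\ .
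$$
For fixed $j$ these clauses say that no row has a word ending with $s_1\dots s_j$. Let
$\Delta_\bs$ consist of all $D_{L,i,\gamma}$. An assignment falsifies one of them only
if $\bs$ is among its $N$ words. This gives the bound on the error.

We derive the clauses $D_{j,i,\gamma}$ for $j=L-1,\dots,0$. Put $b:=s_{j+1}$ and let
$i'$ be the successor $p_b$ of $i$ under $\gamma$. Let $\gamma'$ be an assignment to
the control variables of $i'$, with $\gamma'=\gamma$ if $i'=i$. Start with
$D_{j+1,i',\gamma'}$ and remove the literal $x'_L\neq b$ using a clause of type 2.
Then, for $h=j,\dots,1$ in this order, use a clause of type 1 to replace the literal
$x'_{L-j-1+h}\neq s_h$ by $x_{L-j+h}\neq s_h$. (The order prevents clashes when $i'=i$.)
The result is $D_{j,i,\gamma}\vee\neg\gamma'$. If $i'=i$ this is $D_{j,i,\gamma}$.
Otherwise we do this for all $\gamma'$ and resolve on the control variables of $i'$.

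Each of the $LN2^{15\ell}$ clauses thus costs $O(L2^{15\ell})$ lines. Finally, the
clauses $D_{0,1,\gamma}=\neg\gamma$ resolve to the empty clause.
\end{proof}

\section{The lower bound}\label{low}

A clause {\em mentions} a cell or a row if it contains one of its variables. A
{\em restriction} is an assignment to the variables of exactly $\ell$ cells in every row.

\begin{lem}\label{restr}
For any set of fewer than $e^{w/36}$ clauses there is a restriction that satisfies all
those among them that mention at least $w$ cells.
\end{lem}

\begin{proof}
Split the cells of each row into $\ell$ groups of $18$. In each group, independently,
pick a random cell and fill it with random bits. If a clause mentions $j$ cells of a
group, the choice in that group satisfies it with probability at least $j/36$. So a
clause mentioning at least $w$ cells is left unsatisfied with probability at most
$e^{-w/36}$, and the union bound applies.
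\end{proof}

\begin{lem}\label{lower}
Let $N\geq 6$, $u>0$ and $w:=\min(u/m,\ \ell N/6)$. Then
$R_{2^{-u}}(\Sh)\geq e^{w/36}$.
\end{lem}

\begin{proof}
Suppose there is a smaller refutation, and take the sample $\bs$ from Lemma \ref{wide}.
A cell has at most $m$ variables, so every non-tautological clause of $\Delta_\bs$
mentions at least $w$ cells. Let $\rho$ be the restriction that Lemma \ref{restr} gives
for the lines of $\pi_\bs$.

Call a row {\em heavy} for a clause $C$ if $C$ mentions more than $\ell$ of its cells.
Call a total assignment a {\em witness} for $C$ if it extends $\rho$, falsifies $C$,
and makes all rows that are heavy for $C$ correct. Any extension of $\rho$ is a witness
for the empty clause. A line of $\pi_\bs$ that has a witness is not satisfied by
$\rho$, and hence mentions fewer than $w$ cells.

\medskip
\noindent
{\bf Claim 1:} {\em If a line $C$ has a witness, then for every row $i$ it has a
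witness under which $i$ is correct.}

\smallskip

We may assume that $i$ is not heavy. Fewer than $w/\ell\le N/6$ rows are heavy. The
heavy rows, their successors under the given witness, and $i$ thus number fewer than
$N/2+1\le N-2$. Choose two other rows $i_0\neq i_1$.

In each of the rows $i,i_0,i_1$ at most $2\ell$ cells are fixed by $\rho$ or mentioned
by $C$. Leave those cells as they are and refill the others by Lemma \ref{rewrite}, so
that row $i$ keeps its word $v$ and gets the successors $i_0,i_1$, and row $i_b$ gets
the word $v^b$. The new assignment extends $\rho$, falsifies $C$ and makes $i$ correct.
No heavy row has been changed, and neither has the word of any successor of a heavy
row. Hence the heavy rows are still correct.

\medskip
\noindent
{\bf Claim 2:} {\em If an inferred line has a witness, then so does one of its premises.}

\smallskip

Let $C$ be inferred by resolving on a variable of row $i$, and take a witness under
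which $i$ is correct. It falsifies one of the premises. Any row that is heavy for that
premise is heavy for $C$ or equal to $i$, and so it is correct.

\medskip

By Claim 2 some initial line $C$ has a witness. It cannot contain a clause of
$\Delta_\bs$, because it is falsified and mentions fewer than $w$ cells. So it contains
a clause of some row $i$. But then $i$ is heavy for $C$, hence correct, and the witness
satisfies $C$. This is a contradiction.
\end{proof}

We turn to PCR \cite{ABRW}. Each variable $x$ has a twin $\bar x$, and $x^2-x$ and
$x+\bar x-1$ are axioms. A clause is identified with the monomial that vanishes exactly
when the clause is true. The rules are linear combination and multiplication by a
variable, and a refutation derives $1$.

We use a theorem of Razborov \cite{Raz}. Let $v$ range over more than $N$ pigeons and
$i$ over $N$ holes, and let $PHP$ be the system
$$
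\sum_i y_{v,i}=1,\qquad y_{v,i}^2=y_{v,i},\qquad y_{v,i}y_{v',i}=0,\qquad
y_{v,i}y_{v,i'}=0\qquad(v\neq v',\ i\neq i').
$$
Over any field, every polynomial calculus refutation of $PHP$ has degree greater
than $N/2$.

\begin{lem}\label{pcr}
Every PCR refutation of $\Sh$ has $2^{\Omega(N)}$ monomials.
\end{lem}

\begin{proof}
Put $w:=N/7$ and suppose that a refutation has fewer than $e^{w/36}$ monomials. By
Lemma \ref{restr} some restriction $\rho$ sets to $0$ all its monomials that mention at
least $w$ rows. We shall refute $PHP$, with words as pigeons and rows as holes, in
degree $3w+O(1)$. This is impossible for large $N$.

Put $y_{*,i}:=1-\sum_v y_{v,i}$. A {\em case} is a triple $\beta=(z,p_0,p_1)$, where
$z$ is a word or $*$, and $p_0,p_1\in[N]$. Its word $v$ is $z$, or $0^L$ if $z=*$.
Define
$$
f_{i,\beta}\ :=\ y_{z,i}\ y_{v^0,p_0}\ y_{v^1,p_1}\ .
$$
The following identities have derivations of constant degree from $PHP$:
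\begin{itemize}
\item[(a)] $\sum_\beta f_{i,\beta}=1$,
\item[(b)] $f_{i,\beta}^2=f_{i,\beta}$, and $f_{i,\beta}f_{i,\beta'}=0$ for
$\beta\neq\beta'$,
\item[(c)] $f_{i,\beta}f_{p_b,\beta'}=0$, if the first component of $\beta'$ is
not $v^b$.
\end{itemize}
By Lemma \ref{rewrite} choose an assignment $a_{i,\beta}$ to row $i$ that agrees with
$\rho$ and has the word $v$ and the successors $p_0,p_1$. For a monomial $M$ let $M_i$
be its part in row $i$, and put
$$
\widehat M\ :=\ \prod_{i\ \mathrm{mentioned\ by}\ M}\ \
\sum_\beta M_i(a_{i,\beta})\,f_{i,\beta}\ .
$$
Extend this linearly to polynomials. If $\rho$ sets $M$ to $0$ then $\widehat M=0$. So
the image of every line has degree at most $3w$, and the image of the last line is $1$.
We derive the images one by one.

The image of $x^2-x$ is $0$, and that of $x+\bar x-1$ is derivable by (a). The image of
a clause of row $i$ with $i'\neq i$ is the sum of $f_{i,\beta}f_{i',\beta'}$ over the
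pairs of cases whose assignments falsify the clause. In each such pair $p_b=i'$ and the
word of $\beta'$ is not $v^b$, so (c) applies. If $i'=i$, use (b) and then (c) with
$\beta'=\beta$.

Linear combinations are preserved. For multiplication by a variable $x$ of row $i$,
multiply the image of the premise by $\widehat x$ and add
$\widehat{xM}-\widehat x\,\widehat M$ for each monomial $M$ of the premise, with its
coefficient. This difference is $0$ if $\rho$ sets $M$ to $0$ or if $M$ does not
mention row $i$. Otherwise it is a linear combination of the identities (b), multiplied
by the factors of $\widehat M$ that come from the other rows. Hence it is derivable in
degree $3w+O(1)$.
\end{proof}

\bigskip
\noindent
{\bf Proof of Theorem \ref{main}}:

\medskip

Put $m:=\lceil t/\ell\rceil+1$ and $N:=\lfloor n/(24t)\rfloor$. Then
$$
t+\ell\ \le\ L\ \le\ 3t\ \le\ 2^\ell
\qquad\mbox{and}\qquad
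\max(6,\ n/(48t))\ \le\ N\ \le\ 2^\ell\ .
$$
Let $\Psi:=\Sh$. A row has $3L+15\ell\le 24t$ variables, so at most $n$ variables occur
in $\Psi$. Since $N2^{-L}\le 2^{-t}$, Lemma \ref{upper} gives item 1. It also shows
that $\Psi$ is unsatisfiable, because a satisfying assignment would satisfy some
$\Delta_\bs$ too.

The upper bounds in item 2 follow from item 1 and (\ref{gen}). For $u\le n$ we have
$$
\min(u/m,\ \ell N/6)\ \geq\
\min\Bigl(\frac{\ell u}{3t},\ \frac{\ell n}{288t}\Bigr)\ \geq\ \frac{\ell u}{288t}\ ,
$$
so Lemma \ref{lower} gives $R_{2^{-u}}(\Psi)\geq 2^{\Omega(\ell u/t)}$. The lower bound
for resolution follows as $R(\Psi)\geq R_{2^{-n}}(\Psi)$. Item 3 is Lemma \ref{pcr}.
\qed

\bigskip
\noindent
{\bf Proof of Corollary \ref{hier}}:

\medskip

The simulations are given by (\ref{gen}). If $u/t$ (respectively $n/t$) is unbounded,
pass to a sequence of $n$ on which it tends to infinity. Eventually $t\le n/144$, and
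Theorem \ref{main} with $\ell=\lceil\log n\rceil$ gives formulas of polynomial size
with $R_{2^{-t}}=n^{O(1)}$ and $R_{2^{-u}}=n^{\omega(1)}$ (respectively
$R=n^{\omega(1)}$).
\qed

\section{Tree-like refutations}\label{tl}

A tree-like refutation of size $k$ yields a decision tree with at most $k$ leaves, each
labelled by an initial clause that is falsified by the path to it. Conversely, such a
tree with $M$ leaves yields a tree-like refutation of size less than $2M$.

A leaf has {\em rank} $0$. An inner node whose subtrees have ranks $r_0,r_1$ has rank
$\max(r_0,r_1)$ if $r_0\neq r_1$, and $r_0+1$ otherwise. A tree of rank $r$ in $n$
variables that repeats no query on a path has at least $2^r$ and at most
$\sum_{j\le r}\binom{n}{j}\le(n+1)^r$ leaves \cite{EH}. The next proof uses a Delayer
strategy for the game of Pudl\'ak and Impagliazzo \cite{PI}, arranged so that it can
reach only few positions.

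\bigskip
\noindent
{\bf Proof of Theorem \ref{tree}, item 1}:

\medskip

Let $\Psi$ be the set of clauses and put $r:=\lfloor\log k\rfloor$. For a partial
assignment $\alpha$ let $\rk(\alpha)$ be the least rank of a decision tree for $\Psi$
restricted by $\alpha$. Extending $\alpha$ does not increase $\rk(\alpha)$, and
$\rk(\alpha)=0$ exactly when $\alpha$ falsifies a clause of $\Psi$. It suffices to show
that $\rk(\emptyset)\le r$, so assume the opposite.

Call $\alpha$ {\em saturated} if each extension by one literal has a smaller rank. Each
such extension then has rank exactly $\rk(\alpha)-1$, since otherwise querying its
variable first would give a tree of rank less than $\rk(\alpha)$. For every $\alpha$
fix a saturated $\alpha^+\supseteq\alpha$ of the same rank.

Put $A_0:=\{\emptyset^+\}$, and let $A_{j+1}$ consist of all $\beta^+$ where $\beta$
extends a member of $A_j$ by one literal. Then $|A_j|\le(2n)^j$. For $j\le r$ the
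members of $A_j$ have rank $\rk(\emptyset)-j\geq 1$. So they falsify no clause of
$\Psi$, they are not total, and each of them is contained in a member of $A_r$.

\medskip
\noindent
{\bf Claim:} {\em For every $\bs$, some member of $A_r$ falsifies a clause of
$\Delta_\bs$.}

\smallskip

Walk down the decision tree of $\pi_\bs$, starting with $\alpha:=\emptyset^+$. If
$\alpha$ answers the query, follow the answer. Otherwise give an answer that leads to
a subtree of rank smaller than that of the current node, add it to $\alpha$, and
replace $\alpha$ by $\alpha^+$. The tree has rank at most $r$, so this happens at most
$r$ times. At the leaf we hold a member of some $A_j$, $j\le r$, that falsifies the
label. The label is therefore in $\Delta_\bs$, which proves the claim.

\medskip

Hence one member of $A_r$, and so any total extension of it, falsifies a clause of
$\Delta_\bs$ with probability at least $(2n)^{-r}>\delta$. This is a contradiction.
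\qed

\bigskip
\noindent
{\bf Proof of Theorem \ref{tree}, item 2}:

\medskip

We use a sparse form of the retraction pigeonhole principle considered in \cite{PT}.
Let $q=2^b$ be large. The pigeons are the $q^{11}$ strings $v\in\{0,1\}^{11b}$, and
there are $q^{10}$ holes. Give each pigeon eight independent random holes
$h_1(v),\dots,h_8(v)$.

If $i$ pigeons get fewer than $5i$ distinct holes, then at least $3i$ of their $8i$
draws repeat an earlier one. The probability that this happens for some set of
$i\le q^9$ pigeons is at most
$$
\sum_{1\le i\le q^9}\Bigl(\frac{eq^{11}}{i}\Bigr)^i\,2^{8i}\,
\Bigl(\frac{8i}{q^{10}}\Bigr)^{3i}
\ \le\ \sum_{i\geq 1}\Bigl(\frac{2^{17}e}{q}\Bigr)^i\ <\ 1\ .
$$
Fix a choice for which it does not happen. Then for any set $I$ of at most $q^9$
pigeons at least $2|I|$ holes are drawn exactly once by $I$. So at least $|I|/4$
pigeons of $I$ have a hole that they share with no other pigeon of $I$.

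Each pigeon $v$ has three variables coding a pointer $p_v\in[8]$, and each hole $h$ has
a register $y_h$ of $11b$ variables. Thus $n=\Theta(q^{11})$. The set $\Psi$ consists
of the following clauses of pigeon $v$, for all $v$:
$$
p_v=a\ \rightarrow\ y_{h_a(v),j}=v_j\qquad\qquad(a\in[8],\ j\in[11b])\ .
$$

For the upper bound pick a random pigeon $v$ and take the eight auxiliary clauses
$y_{h_a(v)}\neq v$. An assignment has at most $q^{10}$ strings in its registers, so the
error is at most $1/q$. From the $a$-th auxiliary clause we derive $p_v\neq a$ in $11b$
steps, and then we resolve on the pointer. This is a tree of size $O(b)$ with eight
auxiliary leaves. Lemma \ref{prod} with $r=b$ gives size $O(b\,8^b)=n^{O(1)}$ and error
$2^{-b^2}=n^{-\Omega(\log n)}$.

The lower bound follows the method of Ben-Sasson and Wigderson \cite{BW}. For a clause
$C$ let $I$ be a smallest set of pigeons whose clauses imply $C$, and put
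$\mu(C):=|I|$. Suppose that $v\in I$ has a hole $h$ shared with no other pigeon of $I$.
Some assignment falsifies $C$ and satisfies the clauses of $I\setminus\{v\}$. By
changing only $p_v$ and $y_h$ we can satisfy the clauses of $v$ as well. So $C$ contains
a variable of $p_v$ or of $y_h$. It follows that $C$ has width at least $\mu(C)/4$
whenever $\mu(C)\le q^9$.

In particular, the empty clause has $\mu>q^9$. Initial lines have $\mu\le 1$ and $\mu$
is subadditive over inferences. Hence every refutation contains a line with
$q^9/2<\mu\le q^9$, and this line has width at least $q^9/8$. By \cite{BW}, a CNF of
constant width in $n$ variables that requires width $W$ requires size
$2^{\Omega(W^2/n)}$. Thus $R(\Psi)\geq 2^{\Omega(q^7)}\geq 2^{\Omega(n^{1/2})}$.
\qed

\end{document}
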